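\documentclass[11pt]{article}
\usepackage{amssymb, amsmath}
\newcommand{\eq}{\triangleq}
\renewcommand{\S}{{\mathcal S}}
\newcommand{\x}{{\textbf{\textit{x}}}}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}\,}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\Large\bf Threshold Disjunctive Codes with Arbitrary Weights}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

{\bf Abstract.}\quad
Let $2\le s<t$ be integers, and let a system of $t$ elements be examined by $N$
non-adaptive group tests. We must decide, without error, whether at most $s$
elements are defective. With an unrestricted decoder, $O(s^2\ln t)$ tests are
enough. D'yachkov, Vorobyev, Polyanskii and Shchukin proposed simply to compare
the number of positive tests with a threshold. They showed that this rule
attains a rate of order $1/s^3$ and conjectured that its rate is $O(\ln s/s^3)$.
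We prove that the cubic cost remains when every test receives an arbitrary real
weight, of either sign and of any magnitude. For each fixed $A$, all large $s$
and $s^7\le t\le\exp(s^A)$, every such rule needs $\Omega(s^3\ln t/\ln s)$ tests,
which is tight up to the factor $\ln s$. The optimal number of tests is
$s^{3-o(1)}\ln t$ whenever $t\ge s^7$ and $\ln\ln t\le s^{o(1)}$. For nonnegative
weights no upper restriction on $t$ is needed, and the conjecture follows.
In the same ranges, the lower bounds for real weights apply to the number of
monomials in a polynomial rule of any degree. The number of tests, however, can
be reduced by leaving the linear class: we give an error-free quadratic rule
with $O(s^{8/3}\ln t)$ tests.

\section{Notations, Definitions and Statement of Problems}
\indent\indent
Throughout, $N\ge1$ and $2\le s<t$ are integers, $[N]\eq\{1,\dots,N\}$, and $\eq$
marks a definition. A \textit{code} of length $N$ and size $t$ is a binary
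$(N\times t)$-matrix $X=\|x_i(j)\|$ with rows $\x_1,\dots,\x_N$ and columns
(codewords) $\x(1),\dots,\x(t)$. Test $i$ contains element $j$ when $x_i(j)=1$.
A set $\S\subseteq[t]$ of defective elements produces the outcomes
$$
x_i(\S)\eq\bigvee_{j\in\S}x_i(j),\qquad i\in[N],
$$
where $x_i(\varnothing)\eq0$. Test $i$ is \textit{positive} if $x_i(\S)=1$ and
\textit{negative} otherwise.

\medskip
\textbf{Definition 1.}~\cite{ks}.\quad
We call $X$ a \textit{disjunctive $s$-code} if, whenever $|\S|\le s$ and
$j\notin\S$, some test contains $j$ and no element of $\S$.

\medskip
Disjunctive $s$-codes of length $O(s^2\ln t)$ exist. For $t\ge s^7$, the range
considered below, their length is $\Omega(s^2\ln t/\ln s)$~\cite{dr,f}.
The outcomes determine whether $|\S|\le s$ precisely when $X$ is a disjunctive
$s$-code~\cite[Proposition~1]{ht}, but the usual decoder inspects all $t$
codewords. We ask how many more tests are needed if the decision has to be
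made by a simple formula.

\medskip
\textbf{Definition 2.}\quad
A \textit{rule of degree $d$} for $X$ is a function
$F(\S)=p(x_1(\S),\dots,x_N(\S))$, where $p$ is a real polynomial of degree at
most $d$, such that
\begin{equation}\label{rule}
F(\S)\le0\quad\text{if }|\S|\le s,\qquad\qquad
F(\S)>0\quad\text{if }|\S|\ge s+1.
\end{equation}
The least length of a code of size $t$ that has such a rule is denoted by
$N_d(t,s)$. A rule of degree one is called a \textit{weighted threshold rule}
and is written as
\begin{equation}\label{lin}
F(\S)=\sum_{i=1}^N a_i\,x_i(\S)-T,\qquad a_1,\dots,a_N,\,T\in\R.
\end{equation}

The case $a_1=\dots=a_N=1$ gives the \textit{threshold disjunctive $s$-codes}
of~\cite{tdc}. Their rate $R_{\text{Thr}}(s)$ is the upper limit of
$(\log_2t)/N$ for the largest such codes, as $N\to\infty$ with
$T=\lfloor\tau N\rfloor$, maximized over $0<\tau<1$.

\medskip
\textbf{Remark 1.}\quad
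It is proved in~\cite{tdc} that
$R_{\text{Thr}}(s)\ge(1+o(1))\log_2e/(4s^3)$, and it is conjectured there that
\begin{equation}\label{hyp}
R_{\text{Thr}}(s)=O(\ln s/s^3),\qquad s\to\infty.
\end{equation}
The evidence given in~\cite{tdc} is a bound of De Bonis~\cite{b}, which has this
order when $\tau=O(1/s)$. The subsequent papers~\cite{td,ht} study the same rule
with a positive error probability. For $N_1(t,s)$ we know of no earlier lower
bound beyond the one for disjunctive codes.

\medskip
\textbf{Remark 2.}\quad
A rule~\eqref{lin} is a threshold gate applied to $N$ disjunctions, that is,
a perceptron~\cite{mp}. The size of such circuits is studied, for example,
in~\cite{kp}. Real weights add two difficulties. With weights of both signs,
$F$ need not be monotone or submodular. Also, a threshold gate may require
integer weights as large as $N^{\Omega(N)}$~\cite{h}, so we cannot assume a
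useful gap between the accepted and the rejected values.

\medskip
Section~2 contains two constructions, which give
$$
N_1(t,s)=O(s^3\ln t),\qquad N_2(t,s)=O(s^{8/3}\ln t).
$$
Our main result, Theorem~2 of Section~3, is that for large $s$ and
$s^7\le t\le\exp(\exp\sqrt s)$,
$$
N_1(t,s)=\Omega\left(\frac{s^3\ln t}{\ln s}
\left(1+\frac{\ln\ln t}{\ln s}\right)^{-2}\right).
$$
Theorem~3 removes both the last factor and the upper restriction on $t$ for
rules with nonnegative weights, and for rules with an inverse polynomial margin.
In particular, it proves~\eqref{hyp}. Section~4 gives consequences and states
what remains open.

\section{Constructions}
\indent\indent
\textbf{Theorem 1.}\quad
\textit{There is an absolute constant $C$ such that, for $s\ge2$ and
$t\ge2(s+1)$,}
$$
N_1(t,s)\le Cs^3\ln t,\qquad N_2(t,s)\le Cs^{8/3}\ln t.
$$
\textit{The first bound is attained with unit weights.}

\medskip
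\textbf{Proof.}\quad
The first bound is the finite-length form of the estimate in~\cite{tdc}.
By~\cite[Proposition~6]{bg}, for $k\le t/2$ and $\e>0$ there is a code of length
$O(k\e^{-2}\ln(t/k))$ and constant weight $w\ge1$ in which any $n\le k$ elements
make at least $(1-\e)nw$ tests positive. Take $k=s+1$ and $\e=1/(s+2)$.
Since $(s+1)^2>s(s+2)$, the threshold $T=sw$ satisfies~\eqref{rule}.

For the second bound we hash the elements into cells and split each cell by
bit tests, a device used in~\cite{cm} to detect cells with several elements.
Here the tests are arranged so that a quadratic form counts up to three. Put
$$
\sigma\eq8(s+1),\qquad Q\eq\lceil100\,\sigma^{4/3}\rceil,\qquad
\rho\eq\lfloor16\,\sigma\ln(t+1)\rfloor+1,
$$
and choose $B=2^h$ with $\sigma^{1/3}\le B<2\sigma^{1/3}$. The code consists of
$\rho$ independent rounds. In each round, every element independently receives
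a uniformly random \textit{cell} in $[Q]$ and two independent uniformly random
\textit{labels} $u_1,u_2\in\mathbb F_2^h$. For each cell we make the following
$4B+1$ tests:
\begin{itemize}
\item the whole cell, with outcome $y$;
\item for every $\nu\in\{1,2\}$, $z\in\mathbb F_2^h$ and $b\in\{0,1\}$, the
elements of the cell with $\langle u_\nu,z\rangle=b$, with outcome $y_{\nu,z,b}$.
\end{itemize}
The length is $\rho Q(4B+1)=O(s^{8/3}\ln t)$. For each cell define
$$
v_\nu\eq\frac2B\sum_z\,(y_{\nu,z,0}+y_{\nu,z,1}-y),\qquad
\varphi\eq y+v_1+v_2-v_1v_2+\frac56\sum_{\nu=1}^2v_\nu(v_\nu-1).
$$
Let $\Phi(\S)$ be the sum of $\varphi$ over all cells of all rounds, divided by
$\rho$. It has degree two in the outcomes. We show that, with positive
probability, $F\eq\Phi-s-1/2$ satisfies~\eqref{rule}.

Suppose that a cell contains $n$ defective elements. If $n=0$, then $\varphi=0$.
If $n\ge1$, then $y_{\nu,z,0}+y_{\nu,z,1}-y$ indicates that
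$\langle u_\nu,z\rangle$ is not constant on these elements. Hence
$v_\nu=2(1-2^{-\delta})$, where $\delta$ is the dimension of the affine span of
their $\nu$-th labels. One, two or three distinct labels give $v_\nu=0$, $1$ or
$3/2$, respectively, and always $v_\nu\in\{0\}\cup[1,2)$. For $n\ge1$ we have
$$
\varphi=2-(v_1-1)(v_2-1)+\frac56\sum_{\nu=1}^2v_\nu(v_\nu-1).
$$
Therefore, for every $n\ge0$,
\begin{equation}\label{range}
y\le\varphi\le7y.
\end{equation}

Call a set $G$ \textit{bad} in a round if it lies in one cell and one of the
following holds:
\begin{itemize}
\item $|G|=2$, and its elements agree in both labels;
\item $|G|=3$, and two of its elements agree in at least one label;
\item $|G|\ge4$.
\end{itemize}
If the set of defective elements in a cell is not bad, direct substitution gives
$\varphi=n$. If it is bad, then $n\ge2$ and $|\varphi-n|\le3n$
by~\eqref{range}.

Fix $\S$ with $|\S|\le\sigma$. Let $Y$ be the total size, in one round, of those
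intersections of $\S$ with cells that are bad. Then $e^Y$ is at most the sum of
$\prod_Ge^{|G|}$ over all families of pairwise disjoint bad subsets of $\S$,
including the empty family. Disjoint sets are bad independently, so
\begin{align*}
\ln\E e^Y&\le\sum_{G\subseteq\S}e^{|G|}\Pr\{G\text{ is bad}\}
\le\frac{e^2\sigma^2}{2QB^2}+\frac{e^3\sigma^3}{Q^2B}
+\sum_{n\ge4}\frac{e^n\sigma^n}{n!\,Q^{n-1}}\\
&\le\frac{e^2}{200}+\frac{e^3}{100^2}+\frac{e^e}{100^3}<\frac1{16}.
\end{align*}
By Markov's inequality, the sum of $Y$ over all rounds exceeds $\rho/8$ with
probability at most $e^{-\rho/16}<(t+1)^{-\sigma}$. There are at most
$(t+1)^\sigma$ sets $\S$ to consider. Hence some code satisfies
$$
\bigl|\Phi(\S)-|\S|\bigr|\le3/8\qquad\text{whenever }|\S|\le\sigma.
$$
This gives~\eqref{rule} for $|\S|\le\sigma$. A larger set $\S$ contains a set of
size $\sigma$, which by~\eqref{range} meets at least $(\sigma-3/8)/7>s+1$ cells
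per round on average. So does $\S$, and~\eqref{range} gives $\Phi(\S)>s+1$.
$\quad\square$

\section{Lower Bounds on the Length}
\indent\indent
Fix a code $X$ with a weighted threshold rule~\eqref{lin}, and put
\begin{equation}\label{kr}
k\eq\lfloor(s+1)/2\rfloor,\qquad r\eq s+1-k,\qquad\text{so that}\quad
s/2\le k\le r\le s.
\end{equation}

The argument has three steps. First, deleting a few random elements from a set
of size $s+1$ makes the mean of $F$ nonpositive. Second, a suitable linear
relation between codewords imitates such a deletion without changing the size
of the set, so there are few such relations. Third, a rank argument shows that
this is possible only for a long code.

\medskip
\textbf{Definition 3.}\quad
Let $0<\e<1$. The rule $F$ is \textit{$\e$-sensitive} if
$\E F(\S\setminus Z)\le0$ for all $B\subseteq\S\subseteq[t]$ with $|\S|=s+1$ and
$|B|=r$, where the random set $Z\subseteq B$ contains each element of $B$
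independently with probability~$\e$.

\medskip
We write
$$
W\eq\frac{|a_1|+\dots+|a_N|}{\min\{F(\S):|\S|=s+1\}},
$$
so $1/W$ is the relative margin of the rule on sets of size $s+1$.

\medskip
\textbf{Lemma 1.}\quad
\textit{{\rm(a)} If $1\le D<r/2$ is an integer and $\binom rD\ge2\min\{N,W\}$,
then $F$ is $(2D/r)$-sensitive.
{\rm(b)} If all $a_i\ge0$, then $F$ is $(1/r)$-sensitive.}

\medskip
\textbf{Proof.}\quad
Fix $\S$ and $B$, and put $P(Z)\eq F(\S\setminus Z)$ for $Z\subseteq B$.
By~\eqref{rule}, $P(\varnothing)>0$ and $P(Z)\le0$ for $Z\ne\varnothing$.
Let $M_i\eq\{j\in\S:x_i(j)=1\}$. Test $i$ is negative on $\S\setminus Z$ exactly
when $M_i\subseteq Z$, so
\begin{equation}\label{P}
P(Z)=\sum_{i=1}^Na_i-T-\sum_{i:\,M_i\subseteq Z}a_i.
\end{equation}

(a) We use finite differences and averaging over subsets, in the manner of
Minsky and Papert~\cite{mp}. For a $D$-subset $R\subseteq B$, M\"obius inversion
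of~\eqref{P} gives
$$
\sum_{Z\subseteq R}(-1)^{|R\setminus Z|}P(Z)=-c(R),\qquad
c(R)\eq\sum_{i:\,M_i=R}a_i.
$$
Consequently,
\begin{equation}\label{diff}
\sum_{\varnothing\ne Z\subseteq R}|P(Z)|\ge
\max\{0,\,P(\varnothing)-|c(R)|\}.
\end{equation}
If $\binom rD\ge2N$, then $c(R)=0$ for at least half of the sets $R$.
If $\binom rD\ge2W$, then the average of $|c(R)|$ is at most
$\sum_i|a_i|/\binom rD\le P(\varnothing)/2$. Let $u_\ell$ be the average of
$|P(Z)|$ over the $\ell$-subsets of $B$. In either case, averaging~\eqref{diff}
over $R$ yields
\begin{equation}\label{avg}
\sum_{\ell=1}^D\binom D\ell u_\ell\ge\frac{P(\varnothing)}2.
\end{equation}
For $\e=2D/r$ and $1\le\ell\le D$ we have
$\binom r\ell\e^\ell\ge\binom D\ell(r\e/D)^\ell\ge2\binom D\ell$.
Together with~\eqref{avg}, this gives
$$
\E P(Z)=(1-\e)^r\left[P(\varnothing)-\sum_{\ell=1}^r\binom r\ell
\left(\frac\e{1-\e}\right)^\ell u_\ell\right]\le0.
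$$

(b) For $j\in B$, the tests with $M_i=\{j\}$ have total weight
$P(\varnothing)-P(\{j\})\ge P(\varnothing)$. As the weights are nonnegative,
\eqref{P} implies $P(Z)\le(1-|Z|)P(\varnothing)$. For $\e=1/r$ the right-hand
side has mean zero.
$\quad\square$

\medskip
Let $V\subseteq\R^t$ be the linear span of the rows of $X$ and the all-one
vector. We regard its elements as functions on $[t]$. Clearly $\dim V\le N+1$.

\medskip
\textbf{Lemma 2.}\quad
\textit{Let $F$ be $\e$-sensitive. For every $k$-set $I\subset[t]$ there exist a
set $K(I)\subseteq[t]$ with $|K(I)|\le(r-1)(N+2)$ and a function $g_I\in V$
such that}
\begin{equation}\label{g}
g_I(j)=1\quad\text{for }j\in I,\qquad\qquad
|g_I(j)|\le\e\quad\text{for }j\notin I\cup K(I).
\end{equation}

\textbf{Proof.}\quad
Let $U\eq\{i:x_i(I)=0\}$. A \textit{relation} is a pair of probability
distributions $\alpha,\beta$ on $[t]\setminus I$ such that
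\begin{equation}\label{rel}
\sum_j\alpha(j)\,x_i(j)=(1-\e)\sum_j\beta(j)\,x_i(j)\qquad
\text{for all }i\in U.
\end{equation}
Its \textit{support} is the union of the supports of $\alpha$ and $\beta$.

We claim that there are no $r$ relations $(\alpha_l,\beta_l)$, $l\in[r]$, with
pairwise disjoint supports. Suppose that they exist. Form a random set $\S_1$ by
adding to $I$ one independent sample from each $\alpha_l$. Form $\S_2$ by adding
to $I$ one independent sample from each $\beta_l$ and then deleting each added
element independently with probability~$\e$.

The supports are disjoint, so $|\S_1|=s+1$ always, and $\E F(\S_1)>0$.
Before the deletions, $\S_2$ also has size $s+1$. Conditioning on this set and
using sensitivity, we get $\E F(\S_2)\le0$. However, a test $i\notin U$ is
positive on both $\S_1$ and $\S_2$, and for $i\in U$ equation~\eqref{rel} gives
\begin{align*}
\Pr\{x_i(\S_1)=0\}&=\prod_{l=1}^r\Bigl(1-\sum_j\alpha_l(j)x_i(j)\Bigr)\\
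&=\prod_{l=1}^r\Bigl(1-(1-\e)\sum_j\beta_l(j)x_i(j)\Bigr)
=\Pr\{x_i(\S_2)=0\}.
\end{align*}
Since $F$ is affine in the outcomes, $\E F(\S_1)=\E F(\S_2)$. This contradiction
proves the claim.

A relation is a nonnegative solution of at most $N+2$ linear equations,
namely~\eqref{rel} and the two normalizations. Passing to a basic solution, we
see that the support of any relation contains the support of a relation with at
most $N+2$ elements. Choose a maximal family of relations whose supports are
pairwise disjoint and have at most $N+2$ elements each. Let $K(I)$ be the union
of these supports. By the claim, $|K(I)|\le(r-1)(N+2)$. By maximality, no
relation is supported in $J\eq[t]\setminus(I\cup K(I))$.

If $J$ is empty, take $g_I\equiv1$. Otherwise let $\mathcal C\subset\R^U$ be the
convex hull of the codewords $\x(j)$, $j\in J$, restricted to the rows in $U$.
The absence of relations says that the compact convex sets $\mathcal C$ and
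$(1-\e)\mathcal C$ are disjoint. Hence there is $\theta\in\R^U$ with
$$
\min_{z\in\mathcal C}\,\langle\theta,z\rangle>
(1-\e)\max_{z\in\mathcal C}\,\langle\theta,z\rangle.
$$
This inequality forces the maximum to be positive, so we may scale it to $1$.
The function
$$
g_I(j)\eq1-\sum_{i\in U}\theta_i\,x_i(j)
$$
belongs to $V$ and takes values in $[0,\e)$ on $J$. It equals $1$ on $I$,
because the tests in $U$ contain no element of $I$.
$\quad\square$

\medskip
For $k=1$ and $L=0$, the next lemma is Alon's theorem on perturbed identity
matrices~\cite{a}. We keep his method of taking entrywise powers and estimating
the rank by the trace. We apply it to a matrix indexed by $k$-tuples, in order
to gain the factor $k$. A similar gain for almost $k$-wise independent
distributions was obtained from Alon's theorem in~\cite{aa}.

\medskip
\textbf{Lemma 3.}\quad
\textit{Let $k,m\ge1$ and $L\ge0$ be integers, $0<\e\le1/5$, and
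$t\ge4(k+L)\e^{-2m}$. Let $V$ be any subspace of $\R^t$. Suppose that for every
$k$-set $I\subset[t]$ there are a set $K(I)$ with $|K(I)|\le L$ and a function
$g_I\in V$ satisfying~\eqref{g}. Then}
$$
\dim V\ge\frac{km}{20\,\e^2}.
$$

\textbf{Proof.}\quad
Put $q\eq\lceil\e^{-2m}\rceil$, so that $t\ge2q(k+L)$. Draw $kq$ elements
$j(l,b)$, $l\in[k]$, $b\in[q]$, independently and uniformly from $[t]$.
For $u=(u_1,\dots,u_k)\in[q]^k$, let $I(u)\eq\{j(l,u_l):l\in[k]\}$.
Call $u$ \textit{good} if $|I(u)|=k$ and none of the other $k(q-1)$ draws falls
in $I(u)\cup K(I(u))$. A fixed $u$ is good with probability at least
$$
\left(1-\frac kt\right)^k\left(1-\frac{k+L}t\right)^{k(q-1)}
\ge\left(1-\frac{q(k+L)}t\right)^k\ge2^{-k}.
$$
Fix draws for which the set $\mathcal G$ of good tuples has at least $(q/2)^k$
members, and consider the square matrix
$$
M(u,v)\eq\prod_{l=1}^k g_{I(u)}\bigl(j(l,v_l)\bigr)^m,\qquad u,v\in\mathcal G.
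$$
The $l$-th factor equals $1$ if $v_l=u_l$. Otherwise its absolute value is at
most $\e^m$, since $u$ is good. Thus $M(u,u)=1$ and
$$
\sum_{v\in\mathcal G}M(u,v)^2\le\bigl(1+(q-1)\e^{2m}\bigr)^k\le2^k.
$$
The trace of a real matrix is at most the sum of its singular values.
The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{low}
\operatorname{rank}M\ge\frac{(\operatorname{tr}M)^2}{\sum_{u,v}M(u,v)^2}
\ge\frac{|\mathcal G|}{2^k}\ge\left(\frac q4\right)^k.
\end{equation}

Let $n\eq\dim V$ and fix a basis of $V$. The entry $M(u,v)$ is a homogeneous
polynomial of degree $km$ in the $n$ coordinates of $g_{I(u)}$, with
coefficients that depend only on $v$. Counting monomials, we obtain
\begin{equation}\label{up}
\operatorname{rank}M\le\binom{n+km-1}{km}
\le\left(e\Bigl(1+\frac n{km}\Bigr)\right)^{km}.
\end{equation}
By~\eqref{low} and~\eqref{up}, $e(1+n/(km))\ge(q/4)^{1/m}\ge\e^{-2}/4$.
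Since $\e\le1/5$,
$$
\frac n{km}\ge\left(\frac1{4e}-\frac1{25}\right)\e^{-2}\ge\frac1{20\,\e^2}.
\quad\square
$$

We return to the values of $k$ and $r$ in~\eqref{kr}, and write
$\lambda\eq\ln t/\ln s$.

\medskip
\textbf{Lemma 4.}\quad
\textit{Let $s\ge9$, $t\ge s^7$ and $1/r\le\e\le1/5$. If $F$ is $\e$-sensitive,
then}
$$
N+3\ge\frac{s\lambda}{560\,\e^2}.
$$

\textbf{Proof.}\quad
Since $\e\ge1/s$, we may assume that $N+3\le s^3\lambda/4$. Put
$L\eq(r-1)(N+2)$ and $m\eq\lfloor\lambda/7\rfloor$. Then $k+L\le s(N+3)$ and
$m\ge\lambda/14$. Moreover,
$$
4(k+L)\e^{-2m}\le\lambda s^{4+2\lambda/7}\le s^\lambda=t,
$$
because $\log_s\lambda\le5\lambda/7-4$ for $\lambda\ge7$ and $s\ge7$.
Lemmas~2 and~3 now give $N+1\ge km/(20\e^2)\ge s\lambda/(560\e^2)$.
$\quad\square$

\medskip
For $s\ge9$ and any integer $D$ with $1\le D\le\sqrt r$, we have
\begin{equation}\label{bin}
\binom rD\ge\left(\frac rD\right)^D\ge\left(\frac s2\right)^{D/2}\ge s^{D/3}.
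\end{equation}
If also $r\ge100$, then $\e=2D/r$ lies in $[1/r,1/5]$. Hence Lemmas~1(a) and~4
give the following implication for $t\ge s^7$ and $r\ge100$:
\begin{equation}\label{key}
1\le D\le\sqrt r,\quad s^{D/3}\ge2\min\{N,W\}\qquad\Longrightarrow\qquad
N+3\ge\frac{s^3\lambda}{8960\,D^2}.
\end{equation}

\textbf{Theorem 2.}\quad
\textit{There are absolute constants $c>0$ and $s_0$ such that, for $s\ge s_0$
and $s^7\le t\le\exp(\exp\sqrt s)$,}
\begin{equation}\label{main}
N_1(t,s)\ge c\,\frac{s^3\ln t}{\ln s}
\left(1+\frac{\ln\ln t}{\ln s}\right)^{-2}.
\end{equation}
\textit{In particular, for fixed $A>0$ and $s^7\le t\le\exp(s^A)$ we have
$N_1(t,s)=\Omega(s^3\ln t/\ln s)$ as $s\to\infty$. If $t\ge s^7$ and
$\ln\ln t\le s^{o(1)}$, then $N_1(t,s)=s^{3-o(1)}\ln t$.}

\medskip
\textbf{Proof.}\quad
We may assume that $N\le s^3\lambda$, since otherwise~\eqref{main} holds for
any $c\le1$. Let $D\eq\lceil3\log_s(2N)\rceil$. Then $D\ge1$ and $s^{D/3}\ge2N$.
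As $\lambda\le\ln t$,
$$
D\le11+3\log_s\lambda\le11+\frac{3\ln\ln t}{\ln s}\le11+\frac{3\sqrt s}{\ln s}.
$$
For large $s$ the last expression is at most $\sqrt r$, so~\eqref{key} applies.
Using $D\le11(1+\ln\ln t/\ln s)$ and $N+3\le4N$, we obtain~\eqref{main}.
The two special cases follow from~\eqref{main} and Theorem~1.
$\quad\square$

\medskip
\textbf{Theorem 3.}\quad
\textit{Let a code of length $N$ and size $t\ge s^7$ have a weighted threshold
rule.}

\textit{{\rm(a)} If $s\ge9$ and the weights are nonnegative, then
$N+3\ge s^3\ln t/(2240\ln s)$. Consequently,}
$$
R_{\text{Thr}}(s)\le\frac{2240\,\log_2s}{s^3},\qquad s\ge9.
$$

\textit{{\rm(b)} For every $A>0$ there are $c(A)>0$ and $s_0(A)$ such that, if
$s\ge s_0(A)$ and $W\le s^A$, then $N\ge c(A)\,s^3\ln t/\ln s$. The weights may
have both signs.}

\medskip
\textbf{Proof.}\quad
For (a), apply Lemma~1(b) and then Lemma~4 with $\e=1/r\le2/s$. Here $r\ge5$, so
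$\e\le1/5$. Unit weights are nonnegative, and the bound does not depend on the
threshold. Letting $N\to\infty$ gives the bound on the rate.

For (b), take $D\eq\lceil3A+1\rceil$. For large $s$ we have $D\le\sqrt r$ and
$s^{D/3}\ge2s^A\ge2W$, so~\eqref{key} applies.
$\quad\square$

\section{Consequences and Open Problems}
\indent\indent
By Theorems~1 and~2, quadratic rules need fewer tests than all weighted
threshold rules, by a factor of at least $s^{1/3-o(1)}$, when $t\ge s^7$ and
$\ln\ln t\le s^{o(1)}$. The number of terms in the rule cannot be reduced in the
same way.

\medskip
\textbf{Corollary 1.}\quad
\textit{Take any code of size $t$ and any rule~\eqref{rule} for it, of any
degree, written as a polynomial in the variables $1-x_i(\S)$. This polynomial
has at least $N_1(t,s)$ nonconstant monomials. Moreover, $N_1(t,s)$ equals the
least number of nonconstant monomials in a real polynomial on $\{0,1\}^t$ that
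is positive exactly at the points with more than $s$ zeros. Thus both numbers
obey~\eqref{main} in the range of Theorem~2.}

\medskip
\textbf{Proof.}\quad
A product of variables $1-x_i(\S)$ indicates that the union of the corresponding
groups contains no defective element. Replacing each monomial by this single
test gives a weighted threshold rule. For the second statement, let $z_j=0$ when
$j\in\S$ and $z_j=1$ otherwise. Then $1-x_i(\S)=\prod_{j:\,x_i(j)=1}z_j$, so
tests correspond to monomials in $z$.
$\quad\square$

\medskip
Lemma~3 also applies to deterministic sparse recovery. For the problem in the
next statement, Nelson, Nguyen and Woodruff~\cite{nnw} proved the lower bound
$\Omega(k/\e^2+k\ln(\e t/k)/\e)$ and recorded the upper bound
$O(k\ln(t/k)/\e^2)$. In the range below, we match the upper bound up to a factor
of order $\ln(1/\e)$.

\medskip
\textbf{Corollary 2.}\quad
\textit{Let $k\ge1$, $0<\e\le1/5$ and $t\ge8k/\e^2$. Suppose that $H$ is a real
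$(n\times t)$-matrix and that, for every $z\in\R^t$, one can find from $Hz$ a
vector $z'$ with}
$$
\|z-z'\|_1\le(1+\e)\min_{|I|=k}\|z_{[t]\setminus I}\|_1.
$$
\textit{Then $n\ge k\ln(t/4k)/(80\,\e^2\ln(1/\e))$.}

\medskip
\textbf{Proof.}\quad
The output on $Hz=0$ must be zero. Hence every $z\in\ker H$ satisfies
$|\sum_{j\in I}z_j|\le\e\|z_{[t]\setminus I}\|_1$ for each $k$-set $I$.
By the Hahn--Banach theorem, there are numbers $h_j\in[-\e,\e]$, $j\notin I$,
such that $\sum_{j\in I}z_j+\sum_{j\notin I}h_jz_j=0$ on $\ker H$.
So the row space of $H$ contains a function satisfying~\eqref{g} with
$K(I)=\varnothing$. Apply Lemma~3 with $L=0$ and
$m=\lfloor\ln(t/4k)/(2\ln(1/\e))\rfloor\ge1$.
$\quad\square$

\medskip
Our results leave three gaps. The lower bounds on $N_1(t,s)$ lose a factor
$\ln s$, which arises in Lemma~3. For unrestricted real weights, the parameter
$D$ in Lemma~1 grows with $N$, so Theorem~2 gives no new bound on the rate as
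$t\to\infty$ with $s$ fixed. Finally, for quadratic rules the exponent of $s$ is
only known to lie between $2$ and $8/3$. We expect that the first two losses
are due to the method.

\medskip
\textbf{Hypothesis.}\quad
\textit{There is an absolute constant $c>0$ such that $N_1(t,s)\ge c\,s^3\ln t$
for all $s\ge2$ and $t\ge s^7$.}

\begin{thebibliography}{99}

\bibitem{a}
N. Alon, Perturbed identity matrices have high rank: proof and applications,
\textit{Combin. Probab. Comput.} 18 (2009), 3--15.

\bibitem{aa}
N. Alon, A. Andoni, T. Kaufman, K. Matulef, R. Rubinfeld, N. Xie,
Testing $k$-wise and almost $k$-wise independence, \textit{Proc. STOC}, 2007.

\bibitem{bg}
R. Berinde, A.C. Gilbert, P. Indyk, H. Karloff, M.J. Strauss,
Combining geometry and combinatorics: a unified approach to sparse signal
recovery, arXiv:0804.4666.

\bibitem{cm}
G. Cormode, S. Muthukrishnan, What's hot and what's not: tracking most frequent
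items dynamically, \textit{ACM Trans. Database Syst.} 30 (2005), 249--278.

\bibitem{b}
A. De Bonis, Constraining the number of positive responses in adaptive,
non-adaptive, and two-stage group testing, \textit{J. Comb. Optim.} 32 (2016).

\bibitem{ht}
A.G. D'yachkov, N.A. Polyanskii, V.Yu. Shchukin, I.V. Vorobyev,
Hypothesis test for upper bound on the size of random defective set,
arXiv:1701.06201.

\bibitem{dr}
A.G. D'yachkov, V.V. Rykov, Bounds on the length of disjunctive codes,
\textit{Probl. Inf. Transm.} 18 (1982), no.~3.

\bibitem{tdc}
A.G. D'yachkov, I.V. Vorobyev, N.A. Polyanskii, V.Yu. Shchukin,
Threshold disjunctive codes, arXiv:1601.06709.

\bibitem{td}
A.G. D'yachkov, I.V. Vorobyev, N.A. Polyanskii, V.Yu. Shchukin,
Threshold decoding for disjunctive group testing, arXiv:1607.00502.

\bibitem{f}
Z. F\"uredi, On $r$-cover-free families,
\textit{J. Combin. Theory Ser. A} 73 (1996), 172--173.

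\bibitem{h}
J. H{\aa}stad, On the size of weights for threshold gates,
\textit{SIAM J. Discrete Math.} 7 (1994), 484--492.

\bibitem{ks}
W.H. Kautz, R.C. Singleton, Nonrandom binary superimposed codes,
\textit{IEEE Trans. Inform. Theory} 10 (1964), 363--377.

\bibitem{kp}
M. Krause, P. Pudl\'ak, Computing Boolean functions by polynomials and threshold
circuits, \textit{Comput. Complexity} 7 (1998), 346--370.

\bibitem{mp}
M. Minsky, S. Papert, \textit{Perceptrons}, MIT Press, 1969.

\bibitem{nnw}
J. Nelson, H.L. Nguyen, D.P. Woodruff, On deterministic sketching and streaming
for sparse recovery and norm estimation, arXiv:1206.5725.

\end{thebibliography}

\end{document}
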